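# Active Model Selection Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In active model selection, also called the coins problem, a learner spends a fixed budget of flips on coins with independent priors and then picks one coin. Madani, Lizotte and Greiner showed that minimizing the expected regret is in PSPACE, and that it is NP-hard when the coins have different costs and two-point priors. They asked whether it remains NP-hard with unit costs, unimodal priors, or both. We show that it is PSPACE-complete with unit costs and increasing, log-concave priors. This closes the gap in their theorem and answers their question. We also show that, with unit costs and finitely supported priors, the optimal regret is PSPACE-hard to approximate within a factor $2^{L^{1-\delta}}$, where $L$ is the input length and $\delta>0$ is any constant.

## 1 Introduction

Suppose that several candidate models are available, that each evaluation reports one success or failure, and that only a fixed number of evaluations can be afforded. Each result can influence which model is evaluated next. Madani, Lizotte and Greiner [MLG04] formalized this task by treating the models as coins of unknown bias, and asked how hard it is to flip them optimally.

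Their Theorem 1 shows that the problem is NP-hard and in PSPACE. The lower bound comes from Knapsack. It uses unequal costs and priors supported on $\{0,1\}$, so it captures the difficulty of packing flips into a budget. It leaves open whether reacting to the outcomes is itself difficult. One might hope that it is not, since the coins are independent and, under unit costs, share only a short counter.

We show that the PSPACE upper bound is tight. The paper makes three contributions.

**1.** Finding an optimal first flip is PSPACE-complete, even when both restrictions raised in [MLG04], unit costs and unimodal priors, are imposed together.

**2.** With unit costs and finitely supported priors, approximating the optimal regret within a nearly exponential factor is PSPACE-hard. In particular, there is no efficient constant-ratio approximation algorithm in the sense of [MLG04] unless P = PSPACE.

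**3.** As a step in the first proof, we show that the Biased-Robin algorithm of [MLG04] is exactly optimal for identical, strongly skewed Beta priors when there are more coins than flips.

Section 2 defines the problem and states the theorems. Section 3 introduces the matching game from which both reductions start. Sections 4 and 5 prove the theorems, and Section 6 discusses related work.

## 2 The Coins Problem

An instance with unit costs consists of:

- $n$ coins, with independent priors on their head probabilities $\Theta_c$;
- a budget of $b$ flips, made at times $0,\dots,b-1$.

At time $b$ the learner picks a coin. Write $\Theta_{\max}=\max_c\Theta_c$, and call $\Theta_{\max}-\Theta_{\rm pick}$ the *shortfall*.

### 2.1 Strategies

A strategy is a decision tree that specifies each flip, and the final pick, from the earlier outcomes. Its *regret* is its expected shortfall, and $r^*$ denotes the minimum regret. Picking the highest posterior mean is always best, but our lower bounds allow any pick. A strategy that stops early can be padded with flips whose outcomes it ignores, so in lower bounds we assume that all $b$ flips are used.

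### 2.2 The Computational Problem

As in [MLG04], the budget is polynomially bounded; we write it in unary. A prior is given either as a finite list of rational atoms and masses, or as a polynomial density with rational coefficients and exponents in binary. Let $L$ be the bit length of the instance.

The formal task in [MLG04] is to compute the first action of an optimal strategy. We use its decision version: given an instance and a coin $c$, does some optimal strategy begin by flipping $c$?

The PSPACE upper bound of [MLG04] applies to these encodings. Minimizing regret is the same as maximizing $E(\Theta_{\rm pick})$. The contribution of a leaf to this expectation is a product of numbers $E(\Theta_c^h(1-\Theta_c)^g)$ with $h+g\le b+1$. These products are efficiently computable rationals with a common denominator of polynomial length. A depth-first search, maximizing over coins and summing over outcomes, therefore uses polynomial space.

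### 2.3 Computational Complexity

**Theorem 1** *The coins problem is PSPACE-complete, even if all costs are 1 and every prior has an increasing, log-concave density on $[0,1]$.*

**Theorem 2** *Fix $0<\delta<1$, and consider instances with unit costs and finitely supported priors.*

**1.** *Given an instance and a rational $\rho>0$, it is PSPACE-hard to distinguish $r^*\le\rho$ from $r^*>2^{L^{1-\delta}}\rho$.*

**2.** *Unless P = PSPACE, no deterministic polynomial-time algorithm for choosing the next action has regret at most $2^{L^{1-\delta}}r^*$ on all these instances.*

Both proofs simulate an online matching game. Coin outcomes determine which requests arrive, and the learner serves a request by using up a coin. For Theorem 1, we start from identical priors, under which many strategies tie, and break the ties by a small perturbation. This gives only a tiny gap in regret. For Theorem 2, we use a different construction in which a single departure from the game increases the regret by a huge factor.

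## 3 A Matching Game

A *game* consists of finite sets $S_0,\dots,S_{m-1}$ and an integer $1\le k\le m$. For $i=0,\dots,m-1$ in order, an adversary decides whether request $i$ *arrives*. At most $k$ requests may arrive. When request $i$ arrives, the matcher must immediately *consume* an element of $S_i$ that it has not consumed before. The matcher wins if it serves every arrival.

Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete [SM73]. Following [PPSW21], we represent a false literal by a consumed element and a clause by a request.

**Lemma 3** *From a quantified Boolean formula $\Psi$ one can construct, in polynomial time:*

**1.** *A game in which the matcher has a winning strategy if and only if $\Psi$ is true.*

**2.** *A game with $S_0=\{z,\bar z\}$ in which the matcher has a winning strategy, and in which exactly one answer to request 0 preserves the win. That answer is $\bar z$ if and only if $\Psi$ is true.*

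*Proof.* Let the variables be $x_1,\dots,x_\nu$, in order of quantification. Level $j$ has elements $x_j,\bar x_j,y_j,\bar y_j$. It begins with its *literal requests*: the single request $\{x_j,\bar x_j\}$ if $x_j$ is existential, and the two requests $\{x_j\}$ and $\{\bar x_j\}$ if $x_j$ is universal. It ends with the request $\{y_j,\bar y_j\}$.

The *tests* are the sets $\{x_j,\bar y_j\}$ and $\{\bar x_j,\bar y_j\}$ for each $j$, and $C\cup\{y_1,\dots,y_\nu\}$ for each clause $C$. Give each test $T$ its own $2\nu$ new *private* elements. After all the levels, list for each $T$ a singleton request for each of its private elements, followed by a *test request* consisting of $T$ and its private elements. Put $k=4\nu+1$.

Suppose $\Psi$ is true. The matcher plays as follows.

- It answers an existential request by consuming the literal that a winning strategy for $\Psi$ makes false. If some earlier level did not have exactly one literal request arrive, it answers arbitrarily.
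- It answers $\{y_j,\bar y_j\}$ with $y_j$ if a literal of level $j$ has been consumed, and with $\bar y_j$ otherwise.
- It answers a test request with a private element whenever possible.

Only a test request with no private element left can cause trouble. Such a request accounts, with its singletons, for $2\nu+1$ arrivals, so there is at most one. When it arrives, at most $2\nu$ level requests have arrived, and only they have consumed non-private elements.

Suppose its test $T$ is entirely consumed. By the second rule, $T$ is not one of the tests containing some $\bar y_j$. Thus $T$ comes from a clause, and every $y_j$ is consumed. Each level has then had at least two arrivals, and hence exactly one literal request. The resulting assignment follows the winning strategy, so the clause has a true, unconsumed literal. This is a contradiction.

Suppose $\Psi$ is false. At each level the adversary sends one literal request, following a winning universal strategy, and then sends $\{y_j,\bar y_j\}$. If some $\bar y_j$ is consumed, a test of level $j$ is entirely consumed. Otherwise the test of a falsified clause is. The adversary sends that test's singletons and its test request, and wins with $k$ arrivals.

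For part 2, apply the construction to the true formula
$$\exists z\,[(z\wedge\Psi)\vee(\bar z\wedge\neg\Psi)],$$
written in prenex conjunctive normal form with $z$ first and auxiliary variables last. By the two arguments above, an answer to request 0 preserves the win exactly when it gives $z$ the truth value of $\Psi$. ∎

## 4 Unimodal Priors

In this section we work with the *loss* $E(1-\Theta_{\rm pick})$, which differs from the regret by a quantity independent of the strategy. The loss is the probability that an imaginary flip of the picked coin, at time $b$, gives a tail.

### 4.1 Biased-Robin

Call a strategy *Biased-Robin* if it obeys the following rule at all times $0,\dots,b$, including the pick. After a head, it keeps the same coin. At time 0 and after a tail, it takes a coin that has never been flipped; we call these times *starts*. The choice of the new coin may depend on the history.

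Recall that the Beta density $B(N,1)$ is $N\theta^{N-1}$.

**Proposition 4** *Let $n>b\ge1$ and $N\ge8b^2$, and let every prior be $B(N,1)$. All Biased-Robin strategies have the same loss. Every other strategy has loss larger by at least*
$$\gamma=\frac{(2N)^{-b}}{8N^2}.$$

*Proof.* The first claim follows from symmetry. A coin that has shown $h$ heads and $g$ tails has posterior loss $(g+1)/(N+1+h+g)$, which is also its probability of showing a tail next. Both outcomes of any flip have conditional probability at least $1/(2N)$. So every node of a strategy tree has probability at least $(2N)^{-b}$.

Consider a node where a strategy first breaks the rule. Let $j$ be the number of remaining flips plus the number of heads shown by the current coin, counting no heads at a start.

If we follow the rule from this node, we pick a coin without tails, whose loss is at most $1/(N+1)$. With probability at least $1-b/N$ there is no further tail, and the loss is $1/(N+1+j)$. The conditional loss is therefore at most
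$$\frac1{N+1+j}+\frac{b^2}{N^3}.$$

If we break the rule, the coin finally picked has shown either a tail or at most $j-1$ heads. Its loss is at least
$$\min\left\{\frac2{N+1+b},\frac1{N+j}\right\}=\frac1{N+j}.$$
The difference is at least $1/(4N^2)-b^2/N^3\ge1/(8N^2)$. Replacing the continuation at every first violation produces a Biased-Robin strategy and saves at least $\gamma$. ∎

### 4.2 Perturbing the Priors

Take the game of Lemma 3(2). Put $b=m$ and $N=(16b)^{k+1}$. Use one coin for each element of the game, and $b+1$ further coins that belong to no set.

Under $B(N,1)$, a new coin shows $h$ heads and then a tail with probability
$$u(h)=\frac{N}{(N+h)(N+h+1)}.$$
Let $V(t)$ be the loss of Biased-Robin from a start at time $t$ under these priors, and put $V(b+1)=1$. Then
$$V(t)=\sum_{h=0}^{b-t}u(h)V(t+h+1)\qquad(0\le t\le b).\tag{1}$$

A *miss* is a start at a time $t<b$ that uses a coin outside $S_t$. Let $\chi_c(t)$ be 1 if starting $c$ at time $t$ is a miss, and 0 otherwise. Define $e_c(0),\dots,e_c(b)$ by
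$$\sum_{h=0}^{b-t}e_c(h)V(t+h+1)=\chi_c(t)\qquad(0\le t\le b).\tag{2}$$
This system is triangular with diagonal entries $V(b+1)=1$.

The polynomials $1$ and $\theta^h(1-\theta)$, for $0\le h\le b$, form a basis of the polynomials of degree at most $b+1$. Their Gram matrix under $B(N,1)$ is positive definite. Hence there is a unique polynomial $q_c$ of degree at most $b+1$ with
$$\int_0^1q_c(\theta)N\theta^{N-1}d\theta=0,\qquad
\int_0^1\theta^h(1-\theta)q_c(\theta)N\theta^{N-1}d\theta=e_c(h)\quad(0\le h\le b).$$

Let $Q$ be the sum of the absolute values of the coefficients of all the $q_c$. Put $\xi=\gamma/(3n)$ and $\eta=\xi/((b+1)^2(1+Q))$. Then $\eta q_c$ and its first two derivatives are bounded in absolute value by $\xi$ on $[0,1]$. Give coin $c$ the density
$$N\theta^{N-1}\bigl(1+\eta q_c(\theta)\bigr).\tag{3}$$

On $(0,1]$, the logarithm of (3) has first derivative at least $N-1-2\xi>0$ and second derivative at most $-(N-1)+2\xi<0$. So the density is increasing and log-concave. The construction solves rational linear systems of polynomial size and bit length, and takes polynomial time.

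**Lemma 5** *Under the priors (3), every optimal strategy is Biased-Robin. The loss of a Biased-Robin strategy is exactly*
$$V(0)+\eta\,E(\text{number of misses}).$$

*Proof.* The joint prior has moved by at most $n\xi=\gamma/3$ in total variation. The loss of each strategy therefore changes by at most $\gamma/3$, and the first claim follows from Proposition 4.

Coin $c$ now shows $h$ heads and then a tail with probability $u_c(h)=u(h)+\eta e_c(h)$. Adding $\eta$ times (2) to (1) gives
$$\sum_{h=0}^{b-t}u_c(h)V(t+h+1)=V(t)+\eta\chi_c(t).$$
By backward induction, the conditional loss at any start at time $t$ equals $V(t)$ plus $\eta$ times the expected number of misses from then on. ∎

### 4.3 Proof of Theorem 1

View the starts before time $b$ as arrivals. Request 0 always arrives. A new coin shows a tail within $b$ flips with probability at most $(1+\xi)b/N\le2b/N$. Also, $u_c(h)\ge(1-\xi)u(h)\ge1/(8N)$ for all $h\le b$.

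Consider a Biased-Robin strategy that follows a winning matcher for the first $k$ arrivals. It can miss only if each of its first $k$ coins shows a tail. Its expected number of misses is at most $b(2b/N)^k$.

Now consider a Biased-Robin strategy whose first flip is not the unique winning answer to request 0. By Lemma 3(2), it misses on some sequence of at most $k$ arrivals beginning with 0. The starts begin with this sequence with probability at least $(8N)^{-(k-1)}$.

Our choice of $N$ gives $b(2b/N)^k<(8N)^{-(k-1)}$. By Lemma 5, every optimal strategy begins with the winning answer. Thus $\bar z$ is an optimal first flip if and only if $\Psi$ is true. Membership in PSPACE was noted in Section 2.2. ∎

## 5 Approximability

Fix a game $(S_0,\dots,S_{m-1};k)$. Put $R=m+1$ and $\varepsilon=2^{-RK}$, where the integer $K$ will be chosen last. All exponents of $\varepsilon$ below are multiples of $1/R$.

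We aim at a regret of about $\varepsilon^W$, for an integer $W$ defined below. Each coin has a *weight* $a$, and its first tail makes the history less likely by a factor of about $\varepsilon^a$. Most coins also have a *threshold* $\phi(t)$. If such a coin shows a head at time $t$, the remaining flips suffice to confirm its quality only when the weight already collected is at least $\phi(t)$. The thresholds will force the learner to follow a schedule.

### 5.1 The Coins

Put $\Lambda=6m^2$. For integer times from $0$ to $4m$, define
$$\omega(4i)=\omega(4i+1)=4\Lambda i-i^2,$$
$$\omega(4i+2)=\Lambda(4i+2)+4i^2,\qquad \omega(4i+3)=\omega(4i+2)+\Lambda.$$
For $0\le i<m$, the four increments from time $4i$ to time $4i+4$ are
$$0,\qquad 2\Lambda+5i^2,\qquad\Lambda,\qquad\Lambda-(i+1)^2-4i^2.$$
The last three lie strictly between $0$ and $3\Lambda$. The parabola $P(t)=\Lambda t+(t-2)^2/4$ satisfies $P(t)\ge\omega(t)$, with equality at the times $4i+2$.

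**Perfect coins.** These have *value* 1. Most have a threshold defined by *anchors* $t_1<\dots<t_p$. Such a threshold equals $\omega(t_1)$ up to time $t_1$, interpolates linearly between the points $(t_j,\omega(t_j))$, and has slope $3\Lambda$ after $t_p$. In the following table, $0\le i<m$.

| Coin | Weight | Threshold |
|---|---|---|
| $F_i$ | $\omega(4i+2)-\omega(4i+1)$ | anchor $4i+1$ |
| element $x\in\bigcup_iS_i$ | $\Lambda$ | anchors $4i+2$ for all $i$ with $x\in S_i$ |
| joker $J_i$ | $\Lambda$ | anchor $4i+2$, then raised everywhere by $k/R$ |
| $G_i$ | $\omega(4i+4)-\omega(4i+3)+1/R$ | anchor $4i+3$ |
| $M$ copies of $H$ | $3\Lambda+1$ | the constant $\omega(4m)$ |

Let $n_0$ be the number of coins in the first four rows. Set
$$M=3\Lambda(4m+n_0),\qquad b=4m+M+n_0.$$
The segment between anchors $4i+2$ and $4j+2$ has integer slope $\Lambda+i+j<3\Lambda$. So every threshold is convex and nondecreasing, and is the maximum of its affine pieces. For every perfect coin,
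$$\phi(b)\le3\Lambda b+1\le\omega(4m)+M(3\Lambda+1).\tag{4}$$

**Other coins.** For each $0\le i<m$ there is a coin $Z_i$, with no threshold and with weight
$$a_i=\omega(4i+4)-\omega(4i)=4\Lambda-2i-1.$$
There are also three coins $D_{i,1},D_{i,2},D_{i,3}$ of weight 0. Let $\Delta$ be the least integer greater than the sum of all weights, and put
$$\ell=(b+1)\Delta,\qquad\ell_i=\ell+(i+1)\Delta,\qquad W=\ell+(m+1)\Delta.$$
The coins $Z_i$ and $D_{i,d}$ have value $1-\varepsilon^{\ell_i}$. The threshold of $D_{i,d}$ is
$$\phi(t)=\omega(4i+4)+\Delta\max\{0,\;t-4i-d\}.$$
Finally, there is a *safe* coin whose head probability is known to be $1-\varepsilon^\ell$.

The right side of (4) is the total weight of the $Z$ and $H$ coins, so it is less than $\Delta$. It follows that
$$\phi(b)\le\ell\ \text{ for every threshold},\qquad \Delta\le W-\ell\le\ell,\qquad\ell_i\le W-\Delta.\tag{5}$$

**Priors.** Every coin except the safe one has a *good* atom at its value and a *dud* atom at 0. For each affine piece $\lambda$ of its threshold, with slope $\sigma$, it also has a *fake* atom at $\varepsilon^\sigma/2$ of mass $\varepsilon^{W-\lambda(b)}$. The other masses are as follows.

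- For $D_{i,d}$, the good atom has mass $\varepsilon^{W-\ell_i}$ and the dud atom has the remaining mass.
- For any other coin, of weight $a$, the dud atom has mass $\varepsilon^a$ and the good atom has the remaining mass.

Each prior has at most $m+3$ atoms, and each explicitly specified mass is at most $\varepsilon$. We require $\varepsilon\le1/(2m+6)$. Then each remaining mass is at least $1/2$, and all values, as well as the safe coin's head probability, are at least $3/4$.

The probability that a coin is at the fake atom for $\lambda$ and shows $h$ heads in $h$ flips is
$$2^{-h}\varepsilon^{W-\lambda(b-h)}.\tag{6}$$

### 5.2 The Schedule

A coin is *dead* once it has shown a tail, and *live* until then. The weight $w$ of a history is the total weight of its dead coins, so $w<\Delta$. A coin with a threshold is *available* at time $t$ if $w\ge\phi(t)$.

**Lemma 6** *Let $t<4m$ be a time that is not a multiple of 4, and let $w<\omega(t)+1$. A perfect coin can be available at time $t$ only if $t$ is one of its anchors. Every perfect coin has $\phi(t+1)>w$.*

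*Proof.* Ignore the addition of $k/R$ for jokers, since it only raises their thresholds. Suppose $t$ is not an anchor of the coin. Then $\phi(t)>\omega(t)$, for one of three reasons.

- Before the first anchor, and for $H$, use that $\omega$ is nondecreasing and $\omega(t+1)>\omega(t)$.
- After the last anchor, use that all increments of $\omega$ are less than $3\Lambda$.
- Between anchors, a chord of the strictly convex function $P$ lies above $P(t)\ge\omega(t)$.

Both numbers are integers, so $\phi(t+1)\ge\phi(t)\ge\omega(t)+1>w$. If $t$ is an anchor, then $\phi(t+1)\ge\omega(t)+\Lambda>w$. ∎

The *schedule* has $m$ stages. Stage $i$ occupies times $4i,\dots,4i+3$ and begins by flipping $Z_i$.

- A tail means that request $i$ does not arrive. The next flips are $D_{i,1},D_{i,2},D_{i,3}$.
- A head means that request $i$ arrives. The next flips are $F_i$, then a live element of $S_i$ or the joker $J_i$, and then $G_i$.

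Suppose that all scheduled flips other than those of the $Z$ coins give tails. If $j$ requests arrived before stage $i$, that stage begins with weight $\omega(4i)+j/R$. If request $i$ arrives, the weight at each time $t$ of the stage is $\omega(t)+j/R$. If it does not, the weight after $Z_i$ is $\omega(4i+4)+j/R$.

Hence every scheduled coin with a threshold is available when flipped, except that the joker is available exactly when $j\ge k$.

### 5.3 A Winning Matcher Gives Small Regret

**Lemma 7** *If the matcher has a winning strategy, then $r^*\le\rho$, where $\rho=(m+3)^n2^b\varepsilon^W$.*

*Proof.* Use the following plan. Run the schedule, following the winning matcher for the first $k$ arrivals and using jokers afterwards. Then flip each $H$ once. Finally, flip each remaining live perfect coin once. The plan uses at most $b$ flips. By Section 5.2 and (4), every coin with a threshold is available when the plan flips it.

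If a coin with a threshold shows a head, abandon the plan and keep flipping that coin. Pick it if it shows heads until the budget ends, and pick the safe coin as soon as it shows a tail. If the plan is completed, pick the last $Z_i$ that showed a head, or the safe coin if there is none.

The regret is a sum of at most $(m+3)^n2^b$ terms, one for each choice of atoms and leaf. Each term is a probability times a shortfall. We show that each is at most $\varepsilon^W$.

*The pick is the safe coin or some $Z_i$.* A $Z$ coin that showed a head is good, so the shortfall is at most $\varepsilon^\ell$. By (5), any fake atom contributes a probability factor of at most $\varepsilon^{W-\ell}$, and so does any tail from a good atom. If either occurs, we are done.

Otherwise no coin is fake and every dead coin is a dud. The plan was then completed, because a dud cannot show a head. Every coin whose value exceeds $\Theta_{\rm pick}$ is dead, so the shortfall is zero.

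*The pick is a coin $c$ that was first flipped at time $t$ and showed $b-t$ heads.* If $c$ is good and perfect, the shortfall is zero. If $c=D_{i,d}$ is good, the term is at most $\varepsilon^{W-\ell_i}\varepsilon^{\ell_i}$.

It remains to consider a fake $c$. Each dead coin of weight $a$ contributes a factor of at most $\varepsilon^a$. For a dud this bounds its mass, and for other atoms the factor is at most $\varepsilon^{W-\ell}\le\varepsilon^\Delta$. By (6) and availability, the term is at most $\varepsilon^{w+W-\phi_c(t)}\le\varepsilon^W$. ∎

### 5.4 Small Regret Gives a Winning Matcher

Fix a set of at most $k$ arrivals. Answer a scheduled flip of $Z_i$ with a head if request $i$ arrives, and answer all other scheduled flips with tails. Call a strategy *faithful* if, for every such set, its first $4m$ flips obey the schedule and use no joker. The element choices of a faithful strategy form a winning strategy for the matcher.

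**Lemma 8** *Every strategy that is not faithful has regret at least $\rho'=2^{-n-b-2}\varepsilon^{W-1/R}$.*

*Proof.* All terms of the regret are nonnegative. It suffices to find one of size at least $2^{-n-b-2}\varepsilon^X$, where $X<W$ is a multiple of $1/R$.

In the histories we construct, each coin shows only heads or only tails. The *default* atom is the dud for dead coins and for $D$ coins, and the good atom for the others; the safe coin has only one atom. Apart from a $D$ coin that shows heads, a coin at its default atom that is flipped $h$ times contributes a probability factor of at least $2^{-1-h}$, multiplied by $\varepsilon^a$ if it is dead and has weight $a$. We use default atoms unless stated otherwise.

We first give two ways to obtain the required term. Both begin at a time $t$ when only $Z$ coins and the safe coin have shown heads, and the safe coin is live.

**Trap A.** *Suppose some $H$ is live, every perfect coin has $\phi(t+1)>w$, and the coin about to be flipped is not a live, available, perfect coin.*

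From now on, answer tails for dead coins and $D$ coins, and heads for all others. The weight stays $w$.

Suppose the pick is a live perfect coin with $h$ heads. Either $h\le b-t-1$, or it is the unavailable coin flipped at time $t$. In both cases $\phi(b-h)>w$. Put this coin at the fake atom whose piece attains $\phi(b-h)$. Comparison with the safe coin shows that the shortfall is at least $1/4$. By (6), we may take $X=w+W-\phi(b-h)<W$.

Any other pick has head probability at most $1-\varepsilon^{W-\Delta}$, while a live $H$ has head probability 1. We may take $X=w+W-\Delta<W$.

**Trap B.** *Suppose $D=D_{i,d}$ has not been flipped, $t\ge4i+d$, $w<\phi_D(t)$, and no $Z_j$ with $j\ge i$ has shown a head.*

From now on, answer heads for $D$, for the safe coin, and for $Z$ coins that have already shown heads. Answer tails for all others. Let $w'<\Delta$ be the final weight, and let $h$ be the number of flips of $D$. There are three kinds of pick.

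- The pick is $D$. If $h=b-t$, then $w'=w<\phi_D(b-h)$. If $h<b-t$, then $\phi_D(b-h)\ge\Delta>w'$. Make $D$ fake as in Trap A, giving $X=w'+W-\phi_D(b-h)<W$.
- The pick is the safe coin or a $Z$ coin that showed a head. Make $D$ good, which has mass $\varepsilon^{W-\ell_i}$. The shortfall is at least $\varepsilon^{\ell_i-\Delta}/2$, giving $X=w'+W-\Delta<W$.
- The pick is any other coin. Make $D$ good and the pick a dud. The shortfall is at least $3/4$. The dead coins and the pick together have weight less than $\Delta$, so $X<W-\ell_i+\Delta<W$.

**Applying the traps.** Choose a set of arrivals on which the strategy departs from the joker-free schedule. Suppose the first departure is in stage $i$, after $j$ arrivals in earlier stages. By the *plain answer* to a flip we mean a head if the coin is safe or has already shown a head, and a tail otherwise.

*Case 1: $Z_i$ showed a head, and the departure is at a later time $t$ of the stage.* Here $j<k$ and $w=\omega(t)+j/R$, so the joker is unavailable. By Lemma 6, the live, available, perfect coins are exactly those that the joker-free schedule permits, and Trap A applies. This includes the case where $S_i$ has no live element.

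*Case 2: $Z_i$ showed a tail, and the strategy does not flip $D_{i,d}$ at time $4i+d$.* Give the plain answer. At the next time step, the threshold of $D_{i,d}$ is at least $\Delta$, so Trap B applies.

*Case 3: at time $4i$ the strategy flips a coin $c\ne Z_i$.* Give the plain answer. An earlier $Z$ coin adds no weight. A later $Z$ coin adds at most $a_i-2$. Any other coin adds at most $3\Lambda+1\le4\Lambda-2m\le a_i-1$. Therefore, at time $4i+1$,
$$w\le\omega(4i)+j/R+a_i-1<\omega(4i+4).$$
If $c\ne D_{i,1}$, Trap B applies to $D_{i,1}$.

If $c=D_{i,1}$, then $w=\omega(4i+1)+j/R$. Unless the next flip is $F_i$, Trap A applies by Lemma 6. If it is $F_i$, answer with a tail. At time $4i+2$ the weight is $\omega(4i+2)+j/R<\omega(4i+4)$, and Trap B applies to $D_{i,2}$. ∎

### 5.5 Proof of Theorem 2

Apply the construction to a game from Lemma 3. The numbers $m,n,b,R,W$ are polynomial in $|\Psi|$ and do not depend on $K$. So $L\le K\,p(|\Psi|)$ for a polynomial $p$. Moreover,
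$$\frac{\rho'}{\rho}=\frac{2^K}{(m+3)^n\,2^{n+2b+2}}.$$
For fixed $\delta$, choose $K$ polynomial in $|\Psi|$ and large enough that this ratio exceeds $2^{K/2}$, that $K/2\ge(K\,p(|\Psi|))^{1-\delta}$, and that $\varepsilon\le1/(2m+6)$. The construction then takes polynomial time, and $\rho'>2^{L^{1-\delta}}\rho$.

For part 1, use Lemma 3(1). If $\Psi$ is true, Lemma 7 gives $r^*\le\rho$. If $\Psi$ is false, no strategy is faithful, and Lemma 8 gives $r^*\ge\rho'$.

For part 2, use Lemma 3(2). Here $r^*\le\rho$, so an algorithm with the stated guarantee has regret below $\rho'$ and is faithful. Run it, answering its flip of $Z_0$ with a head and its flip of $F_0$ with a tail. Its third flip is the unique winning answer to request 0. This decides $\Psi$ in polynomial time. ∎

## 6 Related Work

The closest work is [MLG04], which supplies the problem, the PSPACE upper bound, the Knapsack lower bound, and the questions about unit costs, unimodality and approximation. Biased-Robin is also from that paper, and extends the play-the-winner rule of Robbins [Rob52]. Guha's recent account [Guh26] cites the unequal-cost NP-hardness result and notes that it left the unit-cost case open.

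Approximation algorithms for the problem have concentrated on the expected reward $E(\Theta_{\rm pick})$. Guha and Munagala [GM07] gave the first constant factor, and [Guh26] achieves $(1-e^{-2})/2$. Reward and regret have the same optimal strategies but different approximation ratios. These guarantees are consistent with Theorem 2, whose instances have reward extremely close to 1. For the related non-adaptive problem of probing variables to minimize their expected minimum, Goel, Guha and Munagala [GGM10] prove NP-hardness of approximation.

PSPACE-hardness for decisions under uncertainty goes back to Papadimitriou's games against nature [Pap85]. It is known for restless bandits [PT99], where arms have designed transitions and move even when they are not played. A coin is more restricted: its bias is fixed, and its flips are independent given that bias.

Papadimitriou, Pollner, Saberi and Wajc [PPSW21] prove that online stochastic weighted matching is PSPACE-hard to approximate within some constant. Section 3 borrows their encoding of literals and clauses. They also use rare arrivals to make multiple clause requests negligible, an idea related to Section 4.3. Our game instead limits the adversary's total number of arrivals and requires the matcher to serve them all.

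## 7 Future Work and Contributions

The densities in Theorem 1 are very small perturbations of one Beta density, whose parameter is written in binary. Our proof does not settle the case of exact Beta priors or of identical priors. The priors in Theorem 2 are not unimodal, and they contain exponentially small probabilities. It would be useful to know how well regret can be approximated under log-concave priors, or when a small additive error is also allowed.

**Contributions:** The coins problem is PSPACE-complete, even with unit costs and unimodal priors. With unit costs and finitely supported priors, approximating its optimal regret within $2^{L^{1-\delta}}$ is PSPACE-hard.
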